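# A one-walk proof of the ordering behind exact confidence intervals for a binary outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** For completely randomized experiments with a binary outcome, Li and Ding (2016) establish an ordering of randomization tests that yields an exact confidence interval for the average causal effect after $O(n^2)$ tests. Their proof uses six lemmas on four kinds of changes to a potential table. We derive the full theorem from one identity: under every potential table, the estimation error is a fixed linear combination of three positions of the same random walk. The steps of this walk have size at most one, so the ordering follows from the triangle inequality. The identity also recovers the confidence set of Rigdon and Hudgens (2015) with at most $2(n+1)^2$ tests, whether or not the experiment is balanced. The theorems are proved in the Supplementary Material.

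**Keywords:** Completely randomized experiment; exact inference; potential table; random walk; randomization test

## 1 Notation and background

Our setting is that of Li and Ding (2016). Unit $j=1,\dots,n$ has potential outcomes $y_j(1),y_j(0)\in\{0,1\}$. A uniformly chosen set of $m$ units receives treatment, and $Z_j$ indicates whether unit $j$ is in this set. Like them, we name the two groups so that $1\le m\le n/2$. The experiment is *balanced* if $m=n/2$. The average causal effect and its estimator are
$$
\tau=\frac1n\sum_{j=1}^n\{y_j(1)-y_j(0)\},\qquad
\hat\tau=\frac1m\sum_{j=1}^n Z_jy_j(1)-\frac1{n-m}\sum_{j=1}^n(1-Z_j)y_j(0).
$$

Let $N_{ik}$ count the units of type $ik$, that is, with $(y_j(1),y_j(0))=(i,k)$. We abbreviate the potential table $(N_{11},N_{10},N_{01},N_{00})$ to $(a,b,c)=(N_{11},N_{10},N_{01})$. A *table* is thus a triple of nonnegative integers with $a+b+c\le n$, and it has $n\tau=b-c$. The data are the numbers $n_{zy}$ of units with assignment $z$ and observed outcome $y$. A table is *compatible* if it can produce these numbers.

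Fix $\alpha\in(0,1)$, and let $t$ be the observed value of $n\hat\tau$. The two-sided $p$-value of a table, compatible or not, is
$$
p_2(a,b,c)=P\big(|n\hat\tau-n\tau|\ge|t-n\tau|\big),
$$
where $t$ is held fixed and the assignment is redrawn. A *randomization test* computes one such value and *accepts* the table if $p_2\ge\alpha$.

The confidence set $\mathcal C$ of Rigdon and Hudgens (2015) consists of the effects $\tau$ of the accepted compatible tables. The true table is always compatible and is rejected with probability at most $\alpha$, so $\mathcal C$ has coverage at least $1-\alpha$. Rigdon and Hudgens use $O(n^4)$ tests. Li and Ding use $O(n^2)$ tests to obtain an interval that contains $\mathcal C$ and has the same endpoints under balance. Aronow, Chang and Lopatto (2025) need $O(n\log n)$ tests under balance and $O(n^2)$ in general; see the review in Zhang (2026), who treats Bernoulli and matched-pairs designs. Our purpose is to simplify the proof of Li and Ding's theorem, and we claim no better rate.

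## 2 One walk for all null distributions

Define
$$
U_j=\frac{nZ_j-m}{n-m},\qquad S_k=\sum_{j=1}^kU_j\quad(0\le k\le n),\qquad \rho=\frac{n-2m}{m}.
$$
The walk $S$ depends on the assignment alone. Each step equals $1$ or $-m/(n-m)$, and $m\le n/2$, so
$$
|S_k-S_l|\le|k-l|. \tag{1}
$$
Collecting the coefficients of $y_j(1)$ and $y_j(0)$ in the definitions of $\hat\tau$ and $\tau$ gives
$$
n\hat\tau-n\tau=\sum_{j=1}^nU_j\{(1+\rho)y_j(1)+y_j(0)\}.
$$
Relabeling the units does not change the distribution of $\hat\tau$. To compute the $p$-value of $(a,b,c)$, we may therefore list the units by type in the order $11,10,01,00$. On these four blocks, the expression in braces equals $2+\rho$, $1+\rho$, $1$ and $0$. Hence
$$
\boxed{\,n\hat\tau-n\tau=S_a+\rho\,S_{a+b}+S_{a+b+c}.\,} \tag{2}
$$
The table only determines the three times at which the walk is read.

Writing the error as a linear form in centered assignments is classical (Imbens and Rubin 2015, Chapter 6). Related forms for binary outcomes appear in Zhang (2026, Lemma 3.1) and Sudijono, Dobriban and Tchetgen Tchetgen (2026, equation (7)). Our contribution is to sort the units so that a single walk serves for all tables.

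## 3 Two-sided confidence intervals from the walk

For nonnegative integers $a,c$ with $a+c\le n$, let $L(a,c)$ be the least $b\le c+t$ for which $(a,b,c)$ is an accepted table. When no such $b$ exists, $L(a,c)$ takes the default value $\lfloor c+t\rfloor+1$. This is the threshold that Li and Ding denote by $\underline N_{10}(N_{11},N_{01})$.

**Theorem 1** (Li and Ding 2016, Theorem 2).

1. *If $c\le c'$, then $L(a,c)\le L(a,c')$.*
2. *If $m=n/2$, then a table $(a,b,c)$ with $b-c\le t$ is accepted exactly when $b\ge L(a,c)$.*

The reason is visible in (2). Lowering $c$ by $d$ raises $n\tau$ by $d$ and moves only the last reading of the walk, by at most $d$. Raising $b$ also moves the middle reading, but its coefficient $\rho$ vanishes under balance.

The idea of comparing tables under a common assignment is due to Li and Ding, and (1) plays the role of their bound $1/(n-m)\le 2/n$. They construct a pair of populations for each of four one-unit changes and tabulate the effect on the treated counts and on $\hat\tau$. They then compare the two tails and chain the changes together, once for general experiments and once for balanced ones. Identity (2) replaces all of these steps, and our proof uses nothing beyond (1) and (2).

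Theorem 1 leads to Li and Ding's $O(n^2)$ search, which holds $a$ fixed (Section A.3). Identity (2) suggests holding $a+b$ fixed instead. The middle reading then never moves, and balance is no longer needed.

**Theorem 2.** *Whether or not the experiment is balanced, at most $2(n+1)^2$ randomization tests determine all accepted tables, and hence the set $\mathcal C$.*

## 4 Numerical example

Balance cannot be dropped from Theorem 1(2). Take $n=24$, $m=1$ and $(n_{11},n_{10},n_{01},n_{00})=(1,0,0,23)$, so that $t=24$ and $\rho=22$. Table 1 evaluates (2) for two compatible tables, using $S_{24}=0$. At $\alpha=0.05$, the first table is accepted and the second is rejected, although the second has the larger $b$.

*Table 1: Values of $n\hat\tau-n\tau$ when unit $J$ is the treated unit.*

| $(a,b,c)$ | $n\hat\tau-n\tau$ | $J=1$ | $2\le J\le23$ | $J=24$ | $t-n\tau$ | $p_2$ |
|---|---|---|---|---|---|---|
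| $(1,22,0)$ | $S_1+23S_{23}$ | $2$ | $22/23$ | $-23-1/23$ | $2$ | $2/24$ |
| $(1,23,0)$ | $S_1$ | $1$ | $-1/23$ | $-1/23$ | $1$ | $1/24$ |

---

# Supplementary material

Section A.1 treats the one-sided ordering. Section A.2 proves Theorems 1 and 2 and is independent of the other two sections. Section A.3 recovers Li and Ding's computational statements.

## A.1 The one-sided ordering

Here $m$ may be any integer from $1$ to $n-1$. Let $p_1(a,b,c)=P(n\hat\tau\ge t)$. Let $L_1(a,c)$ be the least $b$ for which $(a,b,c)$ is a table with $p_1\ge\alpha$, with default value $n+1$.

**Theorem A.1** (Li and Ding 2016). *$L_1(a,c)$ is nondecreasing in $c$, and a table has $p_1\ge\alpha$ exactly when $b\ge L_1(a,c)$.*

*Proof.* List the types in the order $11,10,00,01$, so that
$$
y_j(1)=1\{j\le a+b\},\qquad y_j(0)=1\{j\le a\}+1\{j>n-c\}.
$$
For every assignment, $\hat\tau$ is nondecreasing in $b$ and nonincreasing in $c$, and hence so is $p_1$. Both claims follow, because a table remains a table when $c$ is lowered. ∎

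## A.2 Proofs of the two-sided theorems

**Proof of Theorem 1.** By (2), every table with $b-c\le t$ has $p_2(a,b,c)=P(W\ge t)$, where
$$
W=b-c+|S_a+\rho S_{a+b}+S_{a+b+c}|.
$$
By (1) and the triangle inequality, changing $c$ by $d$ changes the absolute value by at most $|d|$. The same holds for $b$ when $\rho=0$. Therefore $W$ is nonincreasing in $c$, and under balance it is nondecreasing in $b$. Among tables with $b-c\le t$, the function $p_2$ inherits both properties.

*Part 1.* Put $b=L(a,c')$. If $b>c+t$, then $b\ge\lfloor c+t\rfloor+1\ge L(a,c)$. Otherwise $b\le c+t\le c'+t$, so $b$ is not the default value and $(a,b,c')$ is an accepted table. Then $(a,b,c)$ is a table with $p_2(a,b,c)\ge p_2(a,b,c')\ge\alpha$, and again $L(a,c)\le b$.

*Part 2.* Acceptance implies $b\ge L(a,c)$ by definition. Conversely, if $L(a,c)\le b\le c+t$, then $L(a,c)$ is not the default value, and $p_2(a,b,c)\ge p_2(a,L(a,c),c)\ge\alpha$. ∎

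**Proof of Theorem 2.** Fix $s=a+b$ and write $k=a+b+c$. The tables with this $s$ correspond to the points $(a,k)$ of the rectangle $\{0,\dots,s\}\times\{s,\dots,n\}$, and $n\tau=2s-a-k$. By (1), both variables
$$
W_\pm=2s-a-k\pm|S_a+\rho S_s+S_k|
$$
are nonincreasing in $a$ and in $k$. Thus $q_+=P(W_+\ge t)$ is nonincreasing in each coordinate, and $q_-=P(W_-\le t)$ is nondecreasing in each.

By (2), the pair $(q_+,q_-)$ equals $(p_2,1)$ if $n\tau\le t$ and $(1,p_2)$ if $n\tau\ge t$. Evaluating either function therefore costs at most one test, and a table is accepted exactly when both are at least $\alpha$.

We now apply the standard saddleback search for a sorted matrix. Evaluate $q_+$ at the corner with the smallest $a$ and the largest $k$.

- If $q_+\ge\alpha$ there, the same holds at every point of the rectangle with this $a$.
- If $q_+<\alpha$ there, the same holds at every point of the rectangle with this $k$.

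Delete the settled row or column and repeat on the remaining rectangle. There are $n+2$ rows and columns in total, so at most $n+1$ deletions leave nothing. The search for $q_-$ is the same with the two conditions exchanged. Summing over $s=0,\dots,n$ gives at most $2(n+1)^2$ tests. Deciding compatibility requires no tests. ∎

## A.3 Computational consequences

The statements in this section are Li and Ding's, and the arguments are close to theirs. We include them so that the construction of the intervals is self-contained.

**The $O(n^2)$ search.** Fix $a$ and take $c=0,\dots,n-a$ in turn. Test successive values of $b$, beginning at $0$ for $c=0$ and at $\max\{0,L(a,c-1)\}$ afterwards. Stop at the first acceptance, or when $b$ exceeds $\min(n-a-c,\,c+t)$. By Theorem 1(1), this finds $L(a,c)$.

Each $c$ produces at most one acceptance. Each $b$ is rejected at most once, because a rejected $b$ lies below $L(a,c)$ and hence below every later starting point. The number of tests is thus at most $\sum_{a=0}^n2(n-a+1)=(n+1)(n+2)$. The same count applies to $L_1$, with the cutoff $c+t$ omitted.

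Retain the compatible tables with $L(a,c)\le b\le c+t$. To handle $n\tau\ge t$, repeat the search with each outcome $y$ replaced by $1-y$, which negates $\tau$, $\hat\tau$ and $t$ and preserves $p_2$. Every accepted compatible table is retained, so the interval spanned by the retained effects contains $\mathcal C$ and has coverage at least $1-\alpha$. Under balance, Theorem 1(2) shows that the retained effects are exactly $\mathcal C$.

**Compatibility.** Suppose $x$ units of type $11$ are treated. The data then force the following counts.

| Type | Treated | Control |
|---|---|---|
| $11$ | $x$ | $a-x$ |
| $10$ | $n_{11}-x$ | $x+b-n_{11}$ |
| $01$ | $a+c-n_{01}-x$ | $x+n_{01}-a$ |
| $00$ | $x+n_{10}+n_{01}-a-c$ | $n-b-n_{10}-n_{01}-x$ |

The table is compatible exactly when some integer $x$ makes all eight counts nonnegative, that is, when
$$
\max\{0,\ n_{11}-b,\ a-n_{01},\ a+c-n_{10}-n_{01}\}\le\min\{a,\ n_{11},\ a+c-n_{01},\ n-b-n_{10}-n_{01}\}.
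$$

**Absence of gaps.** Start from potential outcomes that agree with the data. Changing the unobserved ones, one at a time, preserves compatibility. Such changes can carry $n\tau$ monotonically, in unit steps, to either end of $[-n_{10}-n_{01},\,n_{11}+n_{00}]$. An upward step raises some $y_j(1)$ or lowers some $y_j(0)$, so it cannot lower $p_1$. Hence the one-sided confidence set contains every multiple of $1/n$ from its minimum up to $(n_{11}+n_{00})/n$.

Under balance, $t=n_{11}+n_{00}-n_{10}-n_{01}$ is an integer in this range, and the right side of (2) is $S_{N_{11}}+S_{n-N_{00}}$. Each step changes exactly one of $N_{11}$ and $N_{00}$, by one, so it changes this sum by at most one. A step toward $t$ also lowers $|t-n\tau|$ by one, and therefore cannot lower $p_2$. Thus $\mathcal C$ contains every multiple of $1/n$ between any of its elements and $t/n$, and so it has no gaps.
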